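# On Passes and Space for the Longest Increasing Subsequence of a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arguments of Ergün and Jowhari and of Gál and Gopalan show that a deterministic algorithm approximating the length of the longest increasing subsequence in $p$ passes needs $\Omega(\sqrt n/p)$ bits. We ask whether passes can really divide the space by $p$, and we show that they can. For fixed $\epsilon,\gamma>0$, entries of $O(\log n)$ bits and every $p\le n^{1/4-\gamma}$, we give a deterministic $p$-pass $(1+\epsilon)$-approximation in space $\tilde O(\sqrt n/p)$, which is optimal up to logarithmic factors. If the reading head may also move backwards, the algorithm runs in space $\tilde O(S)$ and time $O(n^{3/2+\gamma}/S)$ for all $n^\gamma\le S\le\sqrt n$. We prove that this is optimal for deterministic algorithms in that model, up to $n^\gamma$ and logarithmic factors.

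## 1 Introduction

A streaming algorithm has two resources, memory and passes over the input. Lower bounds from communication complexity usually control only their product, since $p$ passes are simulated by $p$ rounds of messages. Such a bound does not say whether an algorithm can actually exchange one resource for the other.

We study this question for $LIS(\sigma)$, the length of the longest increasing subsequence of a sequence $\sigma$ of length $n$. Ergün and Jowhari [5] proved that a deterministic $(1+\epsilon)$-approximation with a constant number of passes needs $\Omega(\sqrt n)$ space. Their fooling set shows that $\sqrt n$ players must write $\Omega(n)$ bits on a blackboard, so for $p$ passes it gives $\Omega(\sqrt n/p)$. Their hard function is an OR of $\sqrt n$ independent row tests, and it does become $p$ times easier with $p$ passes, because each pass can check its own share of the rows. A general input has no such independent parts. Can its difficulty still be shared evenly among the passes?

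**Previous Results.** Patience sorting computes $LIS(\sigma)$ in one pass with $O(LIS(\sigma))$ words [11]. Gopalan et al. [9] gave a deterministic one-pass $(1+\epsilon)$-approximation with $O(\sqrt{n/\epsilon})$ words. Matching lower bounds for a constant number of passes were found independently in [5] and by Gál and Gopalan [6], who treat all approximation factors. Gál et al. [7] recently proved a square-root bound against white-box adversaries.

Trade-offs have been studied mainly between space and time. Kiyomi et al. [10] compute $LIS(\sigma)$ exactly with $S\ge\sqrt n$ words in time $\tilde O(n^2/S)$. Matsumoto and Kiyomi [12] go below $\sqrt n$ space by a subpolynomial factor, using random access and slightly more than quadratic time. The closest work is that of Cheng, Jin, Li and Zheng [3]. For $S=n^\kappa$ with fixed $0<\kappa<1/2$, they give a deterministic $(1+\epsilon)$-approximation with random access, space $\tilde O(S)$ and time $\tilde O(n^2/S^2)$. Even if every $n$ steps of that algorithm could be charged to one pass, $p$ passes would bring the space down only to about $\sqrt{n/p}$. We have not found the optimal dependence on $p$ addressed in the literature.

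**Our contributions.** All our algorithms are deterministic, entries have $O(\log n)$ bits, and $\epsilon,\gamma$ are fixed positive constants.

Our main result is that for $1\le p\le n^{1/4-\gamma}$, the $p$-pass space complexity of $(1+\epsilon)$-approximating $LIS(\sigma)$ is $\tilde\Theta(\sqrt n/p)$. In particular, if passes and space are both bounded by $n^\kappa$, the threshold is $\kappa=1/4$. More generally, for a factor $\alpha\ge1+\epsilon$ and $1\le p\le n^{1/4-\gamma}/\alpha^{3/4}$, the complexity is $\tilde\Theta(\sqrt{n/\alpha}/p)$ (Theorems 3.2 and 4.1). The upper bound is the new part. The power of $\log n$ in it depends on $\gamma$.

For any $n^\gamma\le S\le\sqrt n$, the $(1+\epsilon)$-approximation uses space $\tilde O(S)$ and $\tilde O(\sqrt n/S+n^{1+\gamma}/S^3)$ passes. We do not know whether the second term is needed when $S<n^{1/4}$. It disappears if the head may turn around. The time is then $O(n^{3/2+\gamma}/S)$, which improves the exponent of [3] for every fixed $0<\kappa<1/2$ without using random access (Theorem 3.3). Section 4 gives a nearly matching lower bound for such two-way algorithms.

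## 2 Preliminaries

The length $n$ is known and sufficiently large, and the entries are positive integers bounded by a fixed power of $n$. A word has $O(\log n)$ bits, and logarithms are to base 2. The notation $\tilde O$ hides powers of $\log n$, with constants and exponents that may depend on $\epsilon$ and $\gamma$. An *$\alpha$-approximation* is a number in $[LIS(\sigma)/\alpha,\ LIS(\sigma)]$.

Increasing means strictly increasing. In the algorithms we replace $\sigma(i)$ by $n\sigma(i)-i+1$, which makes the entries distinct and preserves increasing subsequences. (For non-decreasing subsequences use $n\sigma(i)+i$.) We view the input as the points $(i,\sigma(i))$, each with a *position* and a *value*, and call an increasing subsequence a *chain*.

A *box* is a set $Q=(x,x']\times(y,y']$ with integer coordinates. We write $|Q|$ for its number of points and $\mathrm{lis}(Q)$ for the length of its longest chain. A *staircase* is a sequence of boxes in which each box ends, in both coordinates, no later than the next begins. Chains in the boxes of a staircase can be concatenated.

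The next lemma follows from the known Monge property of subsequence lengths (see [16]). We include the proof.

**Lemma 2.1.** *Fix a value interval $Y$ and let $L(s,t)=\mathrm{lis}((s,t]\times Y)$. For $s\le s'\le\mu\le t'\le t$,*
$$L(s,t)-L(s',t')\le [L(s,\mu)-L(s',\mu)]+[L(\mu,t)-L(\mu,t')].$$
*The same holds with positions and values exchanged.*

*Proof.* We first show that whenever $s\le s'\le t'\le t$,
$$L(s,t)+L(s',t')\le L(s,t')+L(s',t).\tag{1}$$
Take longest chains $C$ for $(s,t]$ and $E$ for $(s',t']$. Let $C^-(z)$ be the last value of $C$ at a position at most $z$, and $C^+(z)$ its first value after $z$, with defaults $-\infty$ and $+\infty$. Define $E^\pm$ likewise.

Let $z\in[s',t']$ be least with $C^-(z)<E^+(z)$; note that $t'$ satisfies this inequality. Then also $E^-(z)<C^+(z)$. This is clear if $z=s'$, and otherwise
$$E^-(z)\le E^+(z-1)\le C^-(z-1)<C^+(z).$$
Exchanging the parts of $C$ and $E$ after $z$ proves (1). Now add (1) for $(s,s',\mu,t)$ and for $(s',\mu,t',t)$. The last statement follows by symmetry. ∎

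## 3 Approximating LIS in many passes

### 3.1 Our general approach

We design a recursive procedure $Test(Q,\ell)$ for a box $Q$ and a *target* $\ell>0$. It has *tolerance* $\delta$ if it accepts when $\mathrm{lis}(Q)\ge\ell$ and rejects when $\mathrm{lis}(Q)<(1-\delta)\ell$. Define
$$\mathrm{cost}(Q,\ell)=\min\{\ell,\ |Q|/\ell\}\le\sqrt{|Q|}.$$
With memory about $S$, a test of cost at most $S$ is done directly. Other tests are reduced to tests on smaller boxes, by one reduction for each term of the minimum. Both reductions keep the total number of points nearly linear and the chains of dependent tests short. Tests on disjoint intervals of positions can then reuse the same memory within one pass.

We may assume that $1/\epsilon\ge2$ is an integer and that $\gamma<1/4$. Fix $n^\gamma\le S\le n$. Let $b$ be the power of two in $[n^{\gamma/5},2n^{\gamma/5})$, and let $B=\lfloor n^{\gamma/2}\rfloor$, so that any quantity $\tilde O(b^2)$ is at most $B$. A call at recursion level $t$ has tolerance $\epsilon/20^t$, where the root has level 0.

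A *scan* reads an interval of positions once, from left to right, and then releases its working memory. Whatever a call needs between scans is kept in its *record*. An *operation* of a call is a scan or a child call. The operations are arranged in *threads*. A thread owns an interval of positions and performs operations inside it, one at a time. Before an operation it may wait for specified operations of other threads of the same call.

No result will depend on timing. Thus the input determines all scans and an acyclic precedence relation among them. The *depth* of a call is the number of rounds it takes when each scan lasts one round and every operation starts as early as possible. Equivalently, it is the length of the longest precedence chain of scans in the call and its descendants.

Every call begins with a scan, in its *main thread*, that counts $m=|Q|$. The call is *simple* if its cost is at most $S$, and then one more scan finishes it. Otherwise $m>S^2$. We implement each non-simple call, of tolerance $20\delta$, so as to meet four requirements.

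* **(R1)** It is correct if its children have tolerance $\delta$.
* **(R2)** Each child's box has at most $2m/b$ points, and these sizes sum to $\tilde O(m)$.
* **(R3)** It has at most $B$ operations and a record of at most $B$ words. Each scan uses $\tilde O(S)$ words, and each position belongs to $\tilde O(1)$ of its threads.
* **(R4)** If $D\ge1$ and each child $(Q',\ell')$ has depth at most $D\max\{1,\mathrm{cost}(Q',\ell')/S\}$, then the call has depth $\tilde O(D\cdot\mathrm{cost}(Q,\ell)/S)$.

By (R2), all calls at level $\lceil6/\gamma\rceil$ are simple. Hence all tolerances are constants, and the rational targets used below fit in $O(1)$ words.

### 3.2 Simple calls and searches

Patience sorting with $q$ piles uses $O(q)$ words. In one scan it finds the least last value of a chain of length $q$ in a box, or reports that there is none [11]. This handles $\ell\le S$.

For $m/\ell\le S$ we need an additive estimate. A randomized estimate of this kind follows from Saks and Seshadhri [15], and a deterministic one with quadratic dependence on $m/\Delta$ from Naumovitz and Saks [14]. We need a deterministic one with linear dependence. Like those works, we thin out the table of the exact algorithm.

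**Lemma 3.1.** *Given $m\ge\max\{1,|Q|\}$ and $\Delta>0$, one deterministic scan with $O((1+m/\Delta)\log^2n)$ words finds a number in $[\mathrm{lis}(Q)-\Delta,\ \mathrm{lis}(Q)]$. It takes $\tilde O(1)$ amortized time per position.*

*Proof.* Put $\beta=\Delta/(m(1+\log m))$. We keep pairs $(y,k)$ of a value and a count. Let $f(z)$ be the largest count of a kept pair with value at most $z$, or 0 if there is none.

The $t$-th point of $Q$, of value $y$, creates the pair $(y,f(y-1)+1)$. For the analysis, its parent is a kept pair attaining $f(y-1)$, if there is one. Let $u$ be the largest power of two dividing $t$, and call the last $u$ points the *block*. We prune the surviving pairs of the block in increasing order of value. A pair $(y,k)$ is retained exactly when $k>f'(y)+\beta u$, where $f'$ is defined like $f$ from the pairs older than the block and the block pairs retained so far. At the end we output the largest kept count, or 0 if there is none.

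Every pair represents an actual chain. Insertion is the exact update rule for the longest chain with values at most $z$, so it does not increase the maximum error of $f$. A pruning adds at most $\beta u$ to that error. Each $u$ occurs at most $m/u$ times, so the total error is at most $\Delta$.

To bound the space, note that pairs older than a block are untouched while the block is read. The ancestors of a retained pair $(y,k)$ have counts $k-1,k-2,\dots,1$ and values below $y$. The first ancestor older than the block, if any, is still kept, so its count is at most $f'(y)$. Hence every integer in $(f'(y),k]$ is the count of a pair created in the block. This range contains more than $\beta u$ integers, and the ranges of different retained pairs are disjoint. The block created only $u$ pairs, so at most $1/\beta$ are retained.

After step $t$, all surviving pairs belong to the at most $1+\log m$ pruned blocks given by the binary expansion of $t$. This proves the space bound. Keeping each block as a sorted list gives the time bound, since a pruning examines at most $u$ pairs. ∎

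A simple call with $\ell>S$ and tolerance $\delta$ uses $\Delta=\delta\ell$ and accepts if the estimate is at least $\ell-\Delta$.

Both reductions use the following binary search. Let $Q_0\subseteq Q_1\subseteq\dots\subseteq Q_N$ be obtained by moving one side of a box outwards, one unit at a time, starting from an empty box.

**Procedure $Search(\ell)$**

1. If $Test(Q_N,\ell)$ rejects, fail.
2. Start with $lo=0$ and $hi=N$. While $hi>lo+1$, test the middle index. It becomes $hi$ if accepted and $lo$ otherwise.
3. Return the coordinate of the moving side of $Q_{hi}$.

This makes $O(\log n)$ calls. Since $\mathrm{lis}(Q_{lo})<\ell$ throughout, tests of tolerance $\delta$ give the following guarantee.

**(S)** *A returned box has $\mathrm{lis}\ge(1-\delta)\ell$. If $\mathrm{lis}(Q_z)\ge\ell$, the search succeeds and returns a box of index at most $z$.*

### 3.3 Short targets

Suppose that $S<\ell\le\sqrt m$ and $Q=(x_0,x_b]\times(y^-,y^+]$. With one scan we divide the positions into $b$ *columns* $X_c=(x_{c-1},x_c]$, each holding at most $2m/b$ points of $Q$.

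As in [9, 3], we keep at each column boundary a value threshold for each rounded chain length. We add two features. A search that starts at one threshold is cut off at a higher threshold, which limits the overlap of the child boxes. Its result is then credited to lengths somewhat *larger* than it verified. This overestimate leaves time for the search to finish before its result is needed.

Put $R=1/\delta$, $H=2R^2b$ and $\eta=\ell/H$. Level $j$ stands for length $j\eta$. An *arc* is a triple $(u,i,k)$, where the *scale* $u\ge1$ is a power of two, $i,k\ge0$ are multiples of $u$, and
$$Ru\le k-i\le4Ru,\qquad k+u<H.$$
The arc *serves* the levels $j$ with $k+u<j\le k+2u$.

**Procedure $Short(Q,\ell)$**

1. Set $\theta_c(j)=y^-$ for all $c$ and $j\le0$, and $\theta_0(j)=\infty$ for $j>0$.
2. For a column $c$ and an arc $a=(u,i,k)$, let $\rho_c(a)$ be the result of $Search((k-i-u)\eta)$ on the boxes
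$$X_c\times(\theta_{c-1}(i),y],\qquad \theta_{c-1}(i)\le y\le\min\{\theta_{c-1}(k),y^+\}.$$
 Let $\rho_c(a)=\infty$ if $\theta_{c-1}(i)=\infty$ or the search fails.
3. For $c\ge1$ and $1\le j\le H$, set
$$\theta_c(j)=\max\Big\{\theta_c(j-1),\ \min\big\{\theta_{c-1}(j-2R),\ \min_{a\text{ serves }j}\rho_c(a)\big\}\Big\}.\tag{2}$$
4. Accept if and only if $\theta_b(H)<\infty$.

Each $\theta_c$ is non-decreasing. The order of evaluation is given in Lemma 3.3.

**Lemma 3.2.** *If all searches satisfy (S), then $Short$ has tolerance $5\delta$.*

*Proof.* Let $\Lambda_c(y)=\mathrm{lis}((x_0,x_c]\times(y^-,y])$. We first show by induction on $c$ that every finite $\theta_c(j)$ satisfies
$$\Lambda_c(\theta_c(j))\ge(1-4\delta)(j-2Rc)\eta.\tag{3}$$
This is trivial for $j\le0$, and hence for $c=0$. Since $\Lambda_c$ is monotone, it suffices to prove the bound at the inner minimum of (2). For the term $\theta_{c-1}(j-2R)$ it follows from the induction hypothesis.

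For an arc serving $j$ we have $u\le\delta(j-i)$, so
$$k-i-u\ge j-i-3u\ge(1-3\delta)(j-i).$$
By (S), the returned box has a chain of length at least $(1-4\delta)(j-i)\eta$. Appending it to the chain that (3) provides for $\theta_{c-1}(i)$ proves (3). Since $2Rb\eta=\delta\ell$, acceptance implies $\mathrm{lis}(Q)\ge(1-5\delta)\ell$.

For the other direction, let $y\in[y^-,y^+]$ and let $\varphi_c(y)$ be the largest $j\le H$ with $\theta_c(j)\le y$. We show by induction on $c$ that
$$\varphi_c(y)\ge\min\{H,\Lambda_c(y)/\eta\}.\tag{4}$$
For $c=b$ and $y=y^+$, this says that $\mathrm{lis}(Q)\ge\ell$ forces acceptance.

The case $c=0$ is trivial. If $\varphi_{c-1}(y)=H$, then $\varphi_c(y)=H$ by (2), so assume $\varphi_{c-1}(y)<H$. Write $\theta=\theta_{c-1}$ and $\lambda(v,w)=\mathrm{lis}(X_c\times(v,w])$. Choose $i^*\in[0,\varphi_{c-1}(y)]$ to maximize
$$G=i^*\eta+\lambda(\theta(i^*),y).$$
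For some $y'\le y$ we have $\Lambda_c(y)=\Lambda_{c-1}(y')+\lambda(y',y)$. Comparing $i^*$ with $\varphi_{c-1}(y')$ and using the induction hypothesis gives $G\ge\Lambda_c(y)$. It is therefore enough to show that the inner minimum of (2) is at most $y$ for every $1\le j\le\min\{H,\lceil G/\eta\rceil\}$.

If $j-2R\le i^*$, then $\theta(j-2R)\le y$. Otherwise choose a power of two $u$ with $2Ru\le j-i^*<4Ru$, and put
$$i=u\lfloor i^*/u\rfloor,\qquad k=u\lceil j/u\rceil-2u.$$
Then $j-2u\le k<j-u$ and $i^*-u<i\le i^*$. So $(u,i,k)$ is an arc serving $j$, and $i^*<k<G/\eta$.

Let $z=\min\{\theta(k),y\}$. We claim that $\lambda(\theta(i^*),z)\ge(k-i^*)\eta$. If $\theta(k)>y$, the left side is $G-i^*\eta$ and the claim follows. If $\theta(k)\le y$, the maximality of $G$ gives
$$\lambda(\theta(i^*),\theta(k))\ge\lambda(\theta(i^*),y)-\lambda(\theta(k),y)\ge(k-i^*)\eta.$$
Thus $\lambda(\theta(i),z)\ge(k-i-u)\eta$, and (S) gives $\rho_c(u,i,k)\le z\le y$. This proves (4). ∎

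**Lemma 3.3.** *$Short$ can be implemented so as to meet (R1)–(R4).*

*Proof.* Call a power of two $u\ge1$ *small* if $u\eta\le S$, and *large* otherwise. Let $g$ be the largest small one, or 1 if there is none. Then $g<H$ and $g\eta>S/2$.

The main thread works in $\lceil H/g\rceil$ *stages*. Stage $t$ is one scan of $Q$, which computes $\theta_c(j)$ for all $c$ and all levels $(t-1)g<j\le\min\{tg,H\}$. On entering column $c$, it knows $\theta_{c-1}$ up to these levels. It evaluates all arcs of small scale that serve these levels, simultaneously and exactly, by patience sorting. Exact answers satisfy (S). On leaving the column it applies (2).

For each small $u$ there are $O(g/u)$ such arcs, each with target $O(u\eta)$. So a stage uses $O(S\log n+H)=\tilde O(S)$ words.

Each column $c$ and large scale $u$ has its own thread, with interval $X_c$. This thread treats its arcs in *groups* with equal $k$, in increasing order of $k$. For group $k$ it waits for stage $k/g$ and then runs the group's $O(1)$ searches recursively. A stage waits for the large arcs that serve its levels. Since $g$ divides every large scale, the large arcs needed by stage $t$ satisfy
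$$k+u\le(t-1)g.\tag{5}$$

A group makes $O(\log n)$ calls, each of cost $O(u\eta)$, and $u\eta>S$. So it takes at most $(u/g)\omega$ rounds, for some $\omega=O(D(g\eta/S)\log n)$ with $\omega\ge1$. We claim that, counting from the end of the preliminary scans, stage $t$ ends by round $t\omega$ and group $k$ of scale $u$ ends by round $(k+u)\omega/g$.

This follows by induction on these deadlines. Both stage $k/g$ and the thread's preceding group end by round $k\omega/g$. By (5), everything needed for stage $t$ ends by round $(t-1)\omega$. The waits are therefore acyclic, and the depth is $O(\omega H/g)=\tilde O(D\ell/S)$. This is (R4).

Every child box lies in one column. Consider a point of value $y$ in column $c$, and let $j$ be the largest level with $\theta_{c-1}(j)<y$. The point occurs only in arcs with $i\le j<k$, and there are $O(1)$ of these per scale. This gives (R2).

There are $O(H)=O(b)$ arcs per column, so the operations and the record have size $\tilde O(b^2)$. A position belongs to $O(\log n)$ threads. This gives (R3), and Lemma 3.2 gives (R1). ∎

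### 3.4 Long targets

Now suppose that $\ell>\sqrt m$ and $m/\ell>S$. We can no longer afford to pass lengths from one column to the next. Instead, each part of a grid independently proposes a few boxes, and we combine them at the end. Covering a chain by pieces of rows and columns comes from the grid packing of Mitzenmacher and Seddighin [13]. Choosing endpoints where chain lengths grow geometrically is in the spirit of smooth histograms [2] and the covers of [8].

Divide $Q$ into $b$ columns $X_c=(x_{c-1},x_c]$ and $b$ rows $Y_r=(y_{r-1},y_r]$, each with at least one and at most $2m/b$ points. The main thread finds the $y_r$ by simultaneous binary searches, using $O(\log n)$ counting scans. We call the $x_k$ *vertical lines* and the $y_k$ *horizontal lines*.

For $0<k<b$, let $I_k=[k-2^s,k+2^s]$, where $2^s$ is the largest power of two dividing $k$. Let $I_0=I_b=[0,b]$. Every interval $[c-1,c]$ lies in exactly $h=\log b+2$ of the $I_k$, so their lengths $|I_k|$ sum to $bh$. We also have the following property.

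**(I)** *Every nonempty range of indices $k_1,\dots,k_2$ contains a $k$ with $I_k\supseteq[k_1-1,k_2+1]\cap[0,b]$.*

Indeed, take 0 or $b$ if present, and otherwise the index divisible by the largest power of two.

Let $U_k$ be the union of the columns spanned by $I_k$, and $V_k$ the union of the rows. There are two kinds of *regions*, each with a *floor*:

* the *flat* regions $U_k\times Y_r$, with floor $\tau_k=\delta\ell|I_k|/(bh)$;
* the *tall* regions $X_c\times V_k$, with floor $\tau_*=\delta\ell/b$.

Note that $\sum_k\tau_k=b\tau_*=\delta\ell$.

Consider a nested family $Q_0\subseteq Q_1\subseteq\cdots$ as in Section 3.2, growing to the boundary of a region with floor $\tau$. Its *ladder* consists of the starting coordinate and the results of $Search(\tau(1+\delta)^i)$ for all $i\ge0$ with target at most $n$. These $O(\log n)$ coordinates are its *rungs*. For every $z$, some rung gives a box $Q_{z'}$ with $z'\le z$ and
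$$\mathrm{lis}(Q_{z'})\ge(1-2\delta)\,\mathrm{lis}(Q_z)-\tau.\tag{6}$$
To see this, take $Q_0$ if $\mathrm{lis}(Q_z)<\tau$. Otherwise apply (S) to the largest target not exceeding $\mathrm{lis}(Q_z)$.

**Procedure $Long(Q,\ell)$**

1. In each flat region $U_k\times Y_r$, do the following.
   * Build ladders for the left side $a$ of $(a,x_k]\times Y_r$ and the right side $e$ of $(x_k,e]\times Y_r$.
   * For each rung $a$, let $a'$ be the first vertical line at or after $a$. Build a ladder for the top $v$ of $(a,a']\times(y_{r-1},v]$.
   * For each rung $e$, let $e'$ be the last vertical line at or before $e$. Build a ladder for the bottom $w$ of $(e',e]\times(w,y_r]$.
   * Make every resulting box $(a',e']\times(v,w]$ with $v\le w$ a *candidate*.
2. In each tall region $X_c\times V_k$, build ladders for the bottom $v$ of $X_c\times(v,y_k]$ and the top $w$ of $X_c\times(y_k,w]$. Make every resulting box $X_c\times(v,w]$ a candidate.
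3. Test each candidate against all ladder targets of its region. Its *weight* is $1-\delta$ times the largest accepted target, or 0 if none is accepted.
4. Accept if and only if some staircase of candidates has total weight at least $(1-20\delta)\ell$.

A candidate $P$ from a region with floor $\tau$ satisfies
$$(1-2\delta)\,\mathrm{lis}(P)-\tau\le\mathrm{weight}(P)\le\mathrm{lis}(P).\tag{7}$$
Step 4 is a longest-path computation on the stored candidates of positive weight.

**Lemma 3.4.** *If its tests have tolerance $\delta$, then $Long$ has tolerance $20\delta$.*

*Proof.* By (7), acceptance implies $\mathrm{lis}(Q)\ge(1-20\delta)\ell$.

Suppose that $\mathrm{lis}(Q)\ge\ell$. Cutting a longest chain by rows gives $x_0=t_0\le\dots\le t_b=x_b$ such that the staircase of boxes $P_r=(t_{r-1},t_r]\times Y_r$ has $\sum_r\mathrm{lis}(P_r)\ge\ell$. We turn it into a staircase of candidates in two steps.

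*Rows.* Call $r$ *wide* if $[t_{r-1},t_r)$ contains a vertical line. By (I), it then contains a line $x_k$ with $(t_{r-1},t_r]\subseteq U_k$. Different wide rows receive different $k$. By (6) and Lemma 2.1, there are rungs $t_{r-1}\le a\le x_k\le e\le t_r$ with
$$\mathrm{lis}((a,e]\times Y_r)\ge(1-4\delta)\,\mathrm{lis}(P_r)-2\tau_k.$$
Cut a longest chain of this box at the positions $a'$ and $e'$. Its three parts have values in $(y_{r-1},v^*]$, $(v^*,w^*]$ and $(w^*,y_r]$, for some $v^*\le w^*$. Applying (6) to the two outer parts gives rungs $v\le v^*$ and $w\ge w^*$. Replace $P_r$ by the three boxes
$$(a,a']\times(y_{r-1},v],\qquad(a',e']\times(v,w],\qquad(e',e]\times(w,y_r].$$
They form a staircase within $P_r$. The *middle box* is a candidate and contains the whole middle part of the chain. So their lis values sum to at least $(1-6\delta)\,\mathrm{lis}(P_r)-4\tau_k$.

After all wide rows are treated, the lis values of the staircase sum to at least $(1-10\delta)\ell$.

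*Columns.* Discard boxes whose position interval is empty. Each middle box now spans whole columns. Every other box lies within one column and has its top or bottom on a horizontal line.

For each column $c$ containing boxes of the latter kind, replace them by the single box $P=X_c\times(v,w]$ reaching from their lowest bottom to their highest top. No middle box meets this column, so we still have a staircase, and the sum has not decreased.

The interval $[v,w]$ contains a horizontal line. By (I), it contains a line $y_k$ with $(v,w]\subseteq V_k$. By (6), Lemma 2.1 for values, and (7), the region $X_c\times V_k$ has a candidate within $P$ of weight at least $(1-6\delta)\,\mathrm{lis}(P)-3\tau_*$.

These candidates and the middle boxes form a staircase. Applying (7) to the middle boxes, its weight is at least
$$(1-6\delta)(1-10\delta)\ell-3b\tau_*-\sum_k\tau_k\ \ge\ (1-20\delta)\ell.\qquad∎$$

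**Lemma 3.5.** *$Long$ can be implemented so as to meet (R1)–(R4).*

*Proof.* There are $O(b^2)$ regions, and each asks $\tilde O(1)$ tests on boxes inside it. A region lies in one row or one column, and each point lies in $2h$ regions. This gives (R2) and bounds the record by $\tilde O(b^2)$ words.

The *price* of a region is its number of points divided by its floor. It bounds the cost of every test that the region asks. The main thread finds all prices in one scan.

For each $k$, one thread with interval $U_k$ handles the flat regions $U_k\times Y_r$. For each $c$, one thread with interval $X_c$ handles the tall regions $X_c\times V_k$. A position belongs to at most $h+2$ threads, including the main one. The total price of a thread of the first or second kind is at most, respectively,
$$\frac{|I_k|\cdot2m/b}{\tau_k}=\frac{2hm}{\delta\ell},\qquad\frac{h\cdot2m/b}{\tau_*}=\frac{2hm}{\delta\ell}.$$

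A thread handles its regions of price above $S$ one after another, by recursive calls. This takes $\tilde O(Dm/(\ell S))$ rounds.

It packs its other regions greedily into at most $1+2hm/(\delta\ell S)$ batches, each of total price at most $2S$. For a region with floor $\tau$, Lemma 3.1 with $\Delta=\delta\tau$ answers any of its tests with tolerance $\delta$ in $\tilde O(1+\text{price})$ words. A batch has at most $b+1\le S$ regions. So one scan with $\tilde O(S)$ words answers the next test of every region in the batch, and $\tilde O(1)$ scans finish the batch.

Since $m/\ell>S$, the total depth is $\tilde O(Dm/(\ell S))$. There are $\tilde O(b^2)$ operations. This proves (R3) and (R4), and Lemma 3.4 gives (R1). ∎

### 3.5 Packing the scans into passes

Consider the root call, whose box holds all $n$ points. We combine (R1)–(R4) over the constantly many recursion levels.

* The root has depth $D_0=\tilde O(1+\min\{\ell,n/\ell\}/S)$, by (R4).
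* The boxes of all calls have $\tilde O(n)$ points in total, by (R2). A non-simple call has more than $S^2$ points, so there are $\tilde O(n/S^2)$ such calls. By (R3), the total number of scans is $W=\tilde O(1+Bn/S^2)$.
* Among scans that are ready at the same moment, only $\tilde O(1)$ cover any one position. Indeed, in each call the position belongs to $\tilde O(1)$ threads, each with one current operation.

Thus any set of ready scans can share a pass with $\tilde O(S)$ words of working memory. The remaining difficulty is that the records of all calls may not fit in memory. We use the busy-leaves rule of Blumofe and Leiserson [1].

A call is *live* if it has started and not returned. Starting an operation selects one scan: the operation itself, or the first scan of the child. Put $K=\lfloor S/B\rfloor$.

**Main Algorithm.** Make the root live, and repeat the following until it returns.

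1. In every live call without a live child, start one available operation.
2. While fewer than $K$ scans are selected and some live call has an available operation, start that operation.
3. Perform the selected scans in one pass. Let finished calls return, and erase their records.

**Lemma 3.6.** *The Main Algorithm uses $\tilde O(S)$ bits and at most $W/K+D_0$ passes.*

*Proof.* Step 1 is possible because the waits are acyclic. After the selection, every live call has a selected scan belonging to it or to a descendant. In the next iteration, the live calls without live children have disjoint subtrees, each containing a scan of the preceding pass. By induction, at most $K$ scans are selected for each pass. So $O(K)$ calls are live, and their records take $O(KB)=O(S)$ words.

At most $W/K$ passes perform $K$ scans. Every other pass performs all ready scans and so shortens the longest remaining precedence chain. There are at most $D_0$ such passes. ∎

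Since $B^2\le n^\gamma$, we obtain the following.

**Theorem 3.1.** *Fix $\epsilon,\gamma\in(0,1)$. For $n^\gamma\le S\le n$, $1\le\ell\le n$ and entries of $O(\log n)$ bits, a deterministic streaming algorithm distinguishes $LIS(\sigma)\ge\ell$ from $LIS(\sigma)<(1-\epsilon)\ell$ with $\tilde O(S)$ bits and*
$$\tilde O\Big(1+\frac{\min\{\ell,n/\ell\}}{S}+\frac{n^{1+\gamma}}{S^3}\Big)\text{ passes.}$$

Trying logarithmically many targets gives our main result.

**Theorem 3.2.** *Fix $\epsilon,\gamma\in(0,1)$, and let the entries have $O(\log n)$ bits.*

*(a) For $n^\gamma\le S\le\sqrt n$, a deterministic algorithm $(1+\epsilon)$-approximates $LIS(\sigma)$ with $\tilde O(S)$ bits and $\tilde O(\sqrt n/S+n^{1+\gamma}/S^3)$ passes.*

*(b) For $1\le p\le n^{1/4-\gamma}$, a deterministic $p$-pass algorithm $(1+\epsilon)$-approximates $LIS(\sigma)$ with $\tilde O(\sqrt n/p)$ bits.*

*(c) For $\alpha\ge1+\epsilon$ and $1\le p\le n^{1/4-\gamma}/\alpha^{3/4}$, a deterministic $p$-pass algorithm $\alpha$-approximates $LIS(\sigma)$ with $\tilde O(\sqrt{n/\alpha}/p)$ bits.*

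*Proof.* Put $\beta=\epsilon/3$. Test all targets $(1+\beta)^i\le n$, $i\ge0$, simultaneously with tolerance $\beta$. Output $1-\beta$ times the largest accepted target. The output never exceeds $LIS(\sigma)$, and the ratio is at most $(1+\beta)/(1-\beta)\le1+\epsilon$. This proves (a).

For (c), put $r=\sqrt{n/\alpha}$ and omit the targets in $(2r,\alpha r/2)$. If the largest power of $1+\beta$ not exceeding $LIS(\sigma)$ is omitted, then $LIS(\sigma)<(1+\beta)\alpha r/2$, while a target above $2r/(1+\beta)$ is accepted. The ratio is then at most $\alpha(1+\beta)^2/(4(1-\beta))\le\alpha$. Every remaining target has cost at most $2r$.

Let $\xi$ be a sufficiently large power of $\log n$. If $p<\xi$, perform the tests in one pass by Section 3.2, using $\tilde O(r)=\tilde O(r/p)$ bits. No counting scan is needed, since $n$ is known.

Otherwise take $S=\xi r/p$. The bound on $p$ gives $S\ge n^{1/4+\gamma}\alpha^{1/4}$, so $n^{1+\gamma}/S^3\le r/S$. Theorem 3.1 then uses $\tilde O(p/\xi)$ passes, which is at most $p$ by the choice of $\xi$.

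Part (b) follows from (c) with $\alpha=1+\epsilon$ and $\gamma/2$ in place of $\gamma$. ∎

**Bounding the running time.** A *two-way algorithm* reads its input through one read-only head that moves one position left or right per step. It need not run calls side by side.

Let each call execute its operations one at a time, in an order consistent with the waits, returning the head to the left end of its interval after each. Only $O(1)$ records are then stored.

In the earliest-start schedule, each of the $D_0$ rounds covers a position $\tilde O(1)$ times. So the scans have total length $\tilde O(nD_0)$. The travel between the operations of a call is $O(B)$ times the length of its first scan. A scan feeds each position to at most $B$ subroutines, each taking $\tilde O(1)$ amortized time. The remaining computation takes $\tilde O(B^2)$ time per non-simple call. The total is $\tilde O(BnD_0+B^2n/S^2)$. Trying the targets of Theorem 3.2(a) in turn proves the following.

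**Theorem 3.3.** *Fix $\epsilon,\gamma\in(0,1)$. For $n^\gamma\le S\le\sqrt n$ and entries of $O(\log n)$ bits, a deterministic two-way algorithm $(1+\epsilon)$-approximates $LIS(\sigma)$ with $\tilde O(S)$ bits in time $O(n^{3/2+\gamma}/S)$, including head moves.*

## 4 Lower bound for two-way algorithms

We now prove one lower bound that covers passes, two-way heads and large approximation factors. Its streaming case should be credited to [5, 6]. The proof uses the row decomposition of [9, 5, 6], follows chains through spliced inputs in the manner of Gál and Gopalan [6], and replaces messages by the classical crossing sequences (see [4]).

### 4.1 Some definitions and basic facts

Let $1\le\alpha\le\sqrt n$. Consider a deterministic two-way $\alpha$-approximation with $s\ge\log n$ bits of memory and at most $T\ge n$ head moves. Changing $s$ and $T$ by constant factors, we may assume that it starts to the left of the input and gives its answer to the right of it. Put
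$$r=\Big\lfloor\tfrac1{10}\sqrt{n/\alpha}\Big\rfloor,\qquad\ell=\lfloor\alpha(r+1)\rfloor+1,\qquad c=6\ell,\qquad M=16\ell.$$
Since $\ell\le3\alpha r$, we have $rc\le n/2$ and $1+rM\le n$.

Encode a vector $v\in[M]^r$ by the block of $r$ entries $1+(i-1)M+v_i$, for $i=1,\dots,r$. Our inputs consist of $c$ blocks, each followed by a *zone* of $\lfloor n/(2c)\rfloor$ entries equal to 1. The last zone is extended to make the length $n$.

Let $\sigma_v$ be the input in which every block encodes $v$. It has $r+1$ distinct values, so the answer on it is at most $r+1$.

A *cut* is a boundary between adjacent positions. Its *crossing sequence* lists the memory states in which the head crosses it. Each zone has more than $n/(2c)$ cuts, including its two ends.

Put $q=8T/n$. Zone $j$ is *quiet* for $v$ if, on input $\sigma_v$, one of its cuts is crossed at most $q$ times. A zone that is not quiet accounts for more than $4T/c$ moves, so there are fewer than $c/4$ such zones. The *label* of $v$ at a quiet zone is the first such cut together with its crossing sequence. A zone has at most $(n+1)2^{sq+1}\le2^{2sq}$ possible labels.

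A *hybrid* is a sequence $v^1,\dots,v^j$, with $j\le c$, such that for each $t<j$, either $v^t=v^{t+1}$ or the two vectors have the same label at zone $t$.

**Fact 4.1.** *In a hybrid, no coordinate has an increasing subsequence of length $\ell$.*

*Proof.* Extend the hybrid to length $c$ by repeating its last vector, and take the input with these blocks. Wherever the vector changes, cut at the cut named in the common label. Each piece agrees with some $\sigma_v$, and the crossing sequences of adjacent pieces match. The pieces of the corresponding runs therefore join into the run on this input. Its answer equals the answer on $\sigma_{v^c}$. Hence its longest increasing subsequence has length at most $\alpha(r+1)<\ell$. ∎

### 4.2 The proof of the lower bound

Let $g_j^i(v)$ be the greatest length of an increasing subsequence of coordinate $i$ that ends with value $v_i$, over all hybrids of length $j$ ending with $v$. By Fact 4.1, $1\le g_j^i(v)<\ell$. Repeating $v$ shows that $g_{j+1}^i(v)\ge g_j^i(v)$. When equality holds, we say that $v$ *stalls* in coordinate $i$ at zone $j$.

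**Lemma 4.1.** *Fix $j<c$ and a label at zone $j$. At most $2^{-r}M^r$ vectors with this label stall there in $r/2$ or more coordinates.*

*Proof.* Suppose that $u$ and $v$ have this label, both stall in coordinate $i$, and $u_i<v_i$. Appending $v$ to a hybrid ending with $u$ gives
$$g_j^i(v)=g_{j+1}^i(v)\ge g_j^i(u)+1.$$
So the vectors with this label that stall in coordinate $i$ take fewer than $\ell$ values in that coordinate. Summing over the possible sets of stalled coordinates bounds the count by $2^r\ell^{r/2}M^{r/2}=2^{-r}M^r$. ∎

Suppose that $2sq\le r-2$, and choose $v$ uniformly. By Lemma 4.1, for each $j<c$, the probability that zone $j$ is quiet and $v$ stalls there in at least $r/2$ coordinates is at most $2^{2sq-r}\le1/4$. The expected number of zones $j<c$ at which more than $r/2$ coordinates do not stall is therefore at least
$$c-1-c/4-c/4\ge2\ell.$$
Some $v$ then has $\sum_i g_c^i(v)\ge r\ell$, contradicting $g_c^i(v)<\ell$. We conclude that $16sT/n=2sq>r-2$.

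A $p$-pass algorithm can be simulated with $O(pn)$ head moves and $O(s)$ bits. This completes the proof of the following theorem.

**Theorem 4.1.** *Let $1\le\alpha\le\sqrt n$. A deterministic two-way algorithm that $\alpha$-approximates $LIS$ on $[n]^n$, with $s\ge\log n$ bits and at most $T\ge n$ head moves, has $Ts=\Omega(n\sqrt{n/\alpha})$. In particular, a deterministic $p$-pass algorithm for this problem with $s\ge\log n$ bits has $s=\Omega(\sqrt{n/\alpha}/p)$.*

Thus Theorem 3.2(b) and (c) are optimal up to logarithmic factors, and Theorem 3.3 is optimal up to $n^\gamma$ and logarithmic factors.
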